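# A Self-Stabilizing Newton Method for a Class of Monotone Kuhn-Tucker Systems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider solvable complementarity systems whose map satisfies
$$\|F(z+d)-F(z)-F'(z)d\|\le\kappa\,\langle F(z+d)-F(z),d\rangle$$
with a known $\kappa>0$. They include the Kuhn-Tucker systems of linearly constrained programs with logistic or exponential costs, or with strongly convex costs having a Lipschitz Hessian. One linearization yields a convex set which contains every solution. For polyhedral constraints, its Hausdorff distance from the solution set is locally of second order in the error. Projection onto this set defines a Newton method with unit steps which converges globally and never moves away from any solution. For polyhedral constraints the convergence is quadratic, without strict complementarity, independent gradients or an isolated solution, and a variant converges R-quadratically to the solution of least norm. We also give a version which does not use $\kappa$, a secant version with known monotonicity and Lipschitz constants, and a version for nondegenerate convex programs with nonlinear constraints and a positive definite Lagrangian Hessian.

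**Key Words:** Nonlinear programming, Newton's method for inequalities, complementarity, outer approximations, algorithm stabilization

## 1. Introduction

In many design problems an evaluation of the functions and their derivatives costs far more than the solution of a convex subproblem. One would then like every evaluation to serve two purposes, giving safe progress far from a solution and fast convergence near one. Polak and Mayne [1] assign these purposes to two algorithms, joined by a crossover test.

On the way, they examine and set aside a simpler plan. The Kuhn-Tucker conditions are a system of equations and inequalities, and Pshenichnyi [2] and Robinson [3] had extended Newton's method to such systems: one projects the current point onto the linearized system. However, the Kuhn-Tucker system never satisfies Robinson's regularity condition, and so [1] turns to Wilson's quadratic program [4]. The same irregularity reappears in programs with complementarity constraints [5].

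Later work has proceeded along several lines. Fast local convergence to nonisolated solutions has been obtained under error bounds [6,7,8]. For monotone problems, Solodov and Svaiter [9] made the distance to every solution decrease, by following a regularized Newton step with a line search and a projection; their method is superlinear at regular solutions. Doikov [10] dispensed with line searches for the quasi-self-concordant costs introduced by Bach [11]. Lüthi and Büeler [12] used quadratic cuts to localize the solution of a strongly monotone problem. Beck and Sabach [13] used linear cuts to reach a solution of least norm, with a sublinear rate bound. We know of no earlier method for degenerate problems which encloses the whole solution set to second order, or which converges quadratically to a prescribed member of that set.

In this paper we show that a modification of the plan set aside in [1] does both, for the class in the abstract with polyhedral constraints, and needs no crossover. The reason is that, at a solution, the quantity $\langle F(z+d)-F(z),d\rangle$ equals a *linear* function of the unknowns, namely the slack in the linearized complementarity relation. This slack can therefore bound the error of linearization. Completing a square then combines that bound with complementarity in one convex constraint. The Pshenichnyi-Robinson subproblem and Wilson's subproblem are limiting cases of it.

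Our hypothesis is related to Bach's inequalities [11] and to Zhu's scaled Lipschitz condition [14]. The use of Hoffman's lemma follows Mangasarian and Shiau [15] and Luo and Tseng [16]. Unlike [1], we treat only convex or monotone problems.

## 2. Building Blocks for the Method

Consider the convex program
$$\min\{f(x)\mid g^j(x)\le0,\ j=1,\dots,m\},\tag{2.1}$$
with Lagrangian $\ell(x,y)=f(x)+\langle y,g(x)\rangle$. Put $z=(x,y)$, $K=\mathbb R^n\times\mathbb R^m_+$ and $F(z)=(\nabla_x\ell(x,y),-g(x))$. With $K^*=\{w\mid\langle w,u\rangle\ge0\ \forall u\in K\}$, the Kuhn-Tucker conditions are
$$z\in K,\qquad F(z)\in K^*,\qquad\langle z,F(z)\rangle\le0.\tag{2.2}$$

In [1] the last relation is written as $\langle y,g(x)\rangle=0$. Its linearization can be inconsistent arbitrarily close to a regular solution. For $f(x)=x^2/2-x$ and $g(x)=x$, the solution is $(0,1)$. At $(-\varepsilon,1-\varepsilon)$ the linearized equations force the next $x$ to be $\varepsilon^2$, which violates $x\le0$. We shall work with the form (2.2).

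In Sections 2 and 3, $K\subset\mathbb R^N$ is any closed convex cone, $F:\mathbb R^N\to\mathbb R^N$ is continuously differentiable, and **the solution set $S$ of (2.2) is nonempty**. Let
$$R(z,d)=F(z+d)-F(z)-F'(z)d,\qquad T(z,d)=\langle F(z+d)-F(z),d\rangle,$$
and let $H(z)=\frac12(F'(z)+F'(z)^T)$. We call $\kappa\ge0$ *admissible* on a set $D$ if
$$\|R(z,d)\|\le\kappa\,T(z,d)\qquad\text{whenever }z,\,z+d\in D.\tag{2.3}$$

If $F$ is $\mu$-strongly monotone and $F'$ is $L$-Lipschitz, then $L/2\mu$ is admissible on $\mathbb R^N$. When $g$ in (2.1) is affine, $R$ and $T$ are those of $\nabla f$. The same constant therefore serves for a $\mu$-strongly convex $f$ with $L$-Lipschitz Hessian.

Strong convexity is not needed, however. Let $g$ be affine and let $f$ be a convex quadratic plus $\sum_k\varphi_k(\langle a_k,x\rangle)$, where $|\varphi_k'''|\le\varphi_k''$. This holds for $e^t$ and for $\log(1+e^t)$. Since
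$$|\varphi_k'(t+s)-\varphi_k'(t)-\varphi_k''(t)s|\le s^2\int_0^1\varphi_k''(t+\theta s)\,d\theta=s\,(\varphi_k'(t+s)-\varphi_k'(t)),$$
the number $\max_k\|a_k\|$ is admissible on $\mathbb R^N$, whatever the constraints.

**Assumption 1:** There is a subspace $V$ such that, for every $z$, the matrix $H(z)$ is positive semidefinite with null space $V$. For each $h\in V$, the vector $F'(z)h$ does not depend on $z$. □

**Lemma 2.1:** If some $\kappa>0$ is admissible on $\mathbb R^N$, then Assumption 1 holds.

**Proof:** By (2.3), $T\ge0$, so $F$ is monotone and $H\succeq0$. Suppose that $H(z)h=0$ and $\|h\|=1$. Put $b=F'(z)h$, so that $\langle b,h\rangle=0$. We have
$$T(z,th)=t\langle R(z,th),h\rangle\le\kappa|t|\,T(z,th).$$
For $|t|<1/\kappa$, therefore, $T$ and $R$ vanish and $F(z+th)=F(z)+tb$. At these points $F'h=b$ and hence $Hh=0$. Repeating the argument gives $F(z+th)=F(z)+tb$ for all real $t$.

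For any $u$, the function $t\mapsto\langle F(u)-F(z)-tb,\,u-z-th\rangle$ is then affine and nonnegative. Its slope must vanish:
$$\langle F(u)-F(z),h\rangle+\langle b,u-z\rangle=0.$$
Differentiating in $u$ gives $F'(u)^Th=-b$. Hence $\langle H(u)h,h\rangle=0$, so $H(u)h=0$ and $F'(u)h=b$. □

Assumption 1 is in force through the end of Section 3. Let $P$ be the orthogonal projection onto $V^\perp$. For (2.1) with affine $g$ and strongly convex $f$, it simply selects $x$.

For $h\in V$, both $F(z+h)-F(z)$ and $F'(z)^Th=-F'(z)h$ are independent of $z$. It follows that $F'(z)$ depends only on $Pz$, and that
$$F'(z)-F'(u)=P(F'(z)-F'(u))P,\qquad R(z,d)\in V^\perp.\tag{2.4}$$

Fix $z^*\in S$ and let $w^*=F(z^*)$. Since $\langle z^*,w^*\rangle=0$, for all $u$ and $w$ we have
$$\langle w-w^*,u-z^*\rangle=\langle u,w\rangle-\langle u,w^*\rangle-\langle z^*,w\rangle.\tag{2.5}$$
If $u\in S$, this gives $T(z^*,u-z^*)\le0$, and so $Pu=Pz^*$. Whenever $Pu=Pz^*$, we have $T(z^*,u-z^*)=0$, and $F(u)$ equals $F^*(u):=w^*+F'(z^*)(u-z^*)$. Thus
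$$S=\{u\in K\mid Pu=Pz^*,\ F^*(u)\in K^*,\ \langle u,w^*\rangle+\langle z^*,F^*(u)\rangle\le0\}.\tag{2.6}$$

Let $e(z)=\|P(z-z^*)\|$. This does not depend on the choice of $z^*$, and $e(z)\le\operatorname{dist}(z,S)$. For $r>0$, let $D(r)=\{z\mid e(z)\le r\}$, a convex set containing $S$. By compactness, $F'$ is bounded on $D(r)$, and there are $0<\mu\le\Lambda$ with
$$\mu P\preceq H(z)\preceq\Lambda P\quad\text{on }D(r).\tag{2.7}$$
We write $\chi=\Lambda/\mu$. Let $\lambda=\lambda(z)$ be the least positive eigenvalue of $H(z)$. If $P=0$, take $\lambda=\mu=\Lambda=1$.

We can now define the subproblem. Given $z\in K$, the unknowns are a point $u$ and a vector $w$ which stands for $F(u)$. The quantities
$$d=u-z,\qquad\xi=w-F(z)-F'(z)d,\qquad\sigma=-\langle F(z),d\rangle-\langle z,w\rangle\tag{2.8}$$
are affine in $(u,w)$. Direct substitution shows that
$$\sigma+\langle u,w\rangle=\langle w-F(z),d\rangle=\langle H(z)d,d\rangle+\langle\xi,d\rangle.\tag{2.9}$$

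The *Newton cut* $C(z)$ is the set of $u$ for which some $w$ satisfies
$$u\in K,\qquad w\in K^*,\qquad\xi\in V^\perp,\qquad\sigma\ge0,\tag{2.10a}$$
$$4\lambda\langle u,w\rangle+\|\xi\|^2\le\kappa^2\sigma^2.\tag{2.10b}$$

If both $\kappa$ and $\lambda$ are replaced by zero, (2.10) is the Pshenichnyi-Robinson linearization of (2.2). If only $\kappa$ is zero, it is the linearized complementarity problem, which for (2.1) is Wilson's subproblem.

For example, let $K=\mathbb R_+$ and $F(z)=z$, so that strict complementarity fails. The Pshenichnyi-Robinson set is $[0,z/2]$ for $z>0$, whereas $C(z)=[0,\kappa z^2/(1+\kappa z)]$.

**Lemma 2.2:** For $z\in K$, the set $C(z)$ is closed and convex. If $z\in D(r)$ and $\kappa$ is admissible on $D(r)$, then $S\subset C(z)$.

**Proof:** Eliminate $\langle u,w\rangle$ by (2.9), and use $\xi\in V^\perp$. Then (2.10b) becomes
$$\|\xi+2\lambda Pd\|^2+4\lambda\langle(H(z)-\lambda P)d,d\rangle\le\sigma(4\lambda+\kappa^2\sigma).\tag{2.11}$$
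The left side is a positive semidefinite form in $(d,\xi)$. The right side is a product of two nonnegative affine functions. Thus (2.11) is a rotated second order cone constraint, and the pairs $(u,w)$ satisfying (2.10) form a closed convex set.

Since $\langle u,w\rangle\ge0$ and $\langle z,w\rangle\ge0$, we have
$$\|\xi\|\le\kappa\sigma\le\kappa\|F(z)\|\,\|d\|.$$
Hence $w$ is bounded when $u$ is, and $C(z)$ is closed.

If $u\in S$, take $w=F(u)$. Then $\langle u,w\rangle=0$ and $\xi=R(z,d)\in V^\perp$, while (2.9) gives $\sigma=T(z,d)\ge0$. So (2.10b) is exactly (2.3). □

The next two lemmas show that the cut contains little besides $S$. We use Hoffman's lemma [17]: the distance from a point to the solution set of a consistent finite linear system is at most a constant times the largest violation.

**Lemma 2.3:** Let $u\in K\cap D(r)$, $w\in K^*$ and $a\ge0$ satisfy
$$F(u)-w\in V^\perp,\qquad\|F(u)-w\|\le3\mu a,\qquad\langle u,w\rangle\le\mu a^2.\tag{2.12}$$
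Then $e(u)\le4a$. If $K$ is polyhedral, then $\operatorname{dist}(u,S)\le c_0(a+a^2)$, where $c_0$ depends only on $F$, $K$ and $r$.

**Proof:** Let $\gamma=\langle u,w^*\rangle+\langle z^*,w\rangle\ge0$. By (2.7) and (2.5),
$$\mu e(u)^2\le\langle F(u)-w^*,u-z^*\rangle=\langle F(u)-w,u-z^*\rangle+\langle u,w\rangle-\gamma.$$
Hence $e(u)^2+\gamma/\mu\le3a\,e(u)+a^2$. This implies $e(u)\le4a$ and $\gamma\le4\mu a^2$.

By (2.4), $\|F(u)-F^*(u)\|$ is at most a constant times $e(u)$, so $\|F^*(u)-w\|=O(a)$. Therefore $u$ violates each relation in (2.6) by $O(a+a^2)$. When $K$ is polyhedral, (2.6) is a finite linear system, and Hoffman's lemma applies. □

**Lemma 2.4:** Let $\kappa$ be admissible on $D(r)$, let $z\in K\cap D(r)$, and let $(u,w)$ satisfy (2.10) with $u\in D(r)$. Put $\delta=\|P(u-z)\|$ and suppose that $\kappa\delta\le\frac12$. Then (2.12) holds with $a=\chi\kappa\delta^2$, and so
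$$e(u)\le4\chi\kappa\delta^2.\tag{2.13}$$
If $K$ is polyhedral, then $\operatorname{dist}(u,S)\le c_1\kappa\delta^2$, where $c_1=c_0\chi(1+\chi r)$.

**Proof:** From (2.9) and $\|\xi\|\le\kappa\sigma$ we get $\sigma\le\Lambda\delta^2+\kappa\sigma\delta$, so $\sigma\le2\Lambda\delta^2$. Since $\lambda\ge\mu$, (2.10b) gives $\|\xi\|\le2\mu a$ and $\langle u,w\rangle\le\mu a^2$.

Also, $F(u)-w=R(z,d)-\xi\in V^\perp$, and $\|R(z,d)\|\le\kappa\Lambda\delta^2=\mu a$. This proves (2.12). Finally, $\delta\le2r$ gives $a\le\chi r$, and Lemma 2.3 yields both conclusions. □

**Theorem 2.1:** Suppose that Assumption 1 holds, that $\kappa$ is admissible on $D(r)$, and that $z\in K\cap D(r)$. Then

(a) $C(z)$ is a closed convex set containing $S$.

(b) If $16\chi\kappa\,e(z)<1$, then $e(u)\le16\chi\kappa\,e(z)^2$ for every $u\in C(z)$.

(c) If, in addition, $K$ is polyhedral, then the Hausdorff distance between $C(z)$ and $S$ is at most $4c_1\kappa\,e(z)^2$.

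**Proof:** Part (a) is Lemma 2.2.

Let $16\chi\kappa\,e(z)<1$, and suppose that some $u\in C(z)$ has $e(u)>e(z)$. Choose $t>0$ with $e(z)\le t\le\min\{r,e(u)\}$ and $16\chi\kappa t<1$. The segment from $z^*$ to $u$ lies in $C(z)$ and contains a point $u'$ with $e(u')=t$. For this point $\delta\le2t$, so (2.13) gives $t\le16\chi\kappa t^2<t$, which is impossible.

Every $u\in C(z)$ therefore lies in $D(r)$ and has $\delta\le2e(z)$. Lemma 2.4 now gives (b) and (c). □

The set $S$ may be unbounded in (c). Note also that the Hoffman constant enters only the estimate. It is not needed to construct the enclosure.

## 3. The Self-Stabilizing Algorithm

The algorithm has two forms. Rule P is the least norm step of [2,3]. Rule N uses a device of Haugazeau (see [18]) to select the solution nearest to $z_0$. With $z_0=0$, this is the solution of least norm.

**Algorithm 3.1** (Newton Cuts)

**Data:** $z_0\in K$, $\kappa>0$, and one of the rules P, N.

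**Step 0:** Set $i=0$.

**Step 1:** Evaluate $F(z_i)$ and $F'(z_i)$, and form $C(z_i)$.

**Step 2:** Under Rule P, let $z_{i+1}$ be the point of $C(z_i)$ nearest to $z_i$. Under Rule N, let $z_{i+1}$ be the point of $C(z_i)\cap W_i$ nearest to $z_0$, where
$$W_i=\{u\mid\langle u-z_i,z_i-z_0\rangle\ge0\}.$$

**Step 3:** Increase $i$ by one and return to Step 1. □

We write $d_i=z_{i+1}-z_i$ and $\delta_i=\|Pd_i\|$, and let $w_i$ be a vector accompanying $z_{i+1}$ in (2.10). A sequence of errors has *R-order at least* $t$ if it is $O(\theta^{t^i})$ for some $\theta\in(0,1)$.

**Theorem 3.1:** Suppose that Assumption 1 holds, that $r_0=\operatorname{dist}(z_0,S)>0$, and that $\kappa$ is admissible on $D(r_0)$. Let $\chi$ refer to $D(r_0)$, and put $I=\lceil128\chi^2\kappa^2r_0^2\rceil$. Then Algorithm 3.1 is well defined, and the following hold.

(a) Under Rule P, $z_i$ converges to some $\hat z\in S$, and
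$$\|z_{i+1}-u\|^2\le\|z_i-u\|^2-\|d_i\|^2\qquad\text{for all }u\in S,\ i\ge0.\tag{3.1}$$

(b) Under Rule N, $z_i$ converges to the point of $S$ nearest to $z_0$.

(c) Under either rule, $e(z_{I+k})\le2^{-2^k}/(16\chi\kappa)$ for all $k\ge0$.

(d) If $K$ is polyhedral, the convergence is Q-quadratic in (a), and of R-order at least 2 in (b).

**Proof:** Take $z^*$ to be the point of $S$ nearest to $z_0$.

Under Rule P, suppose that $\|z_i-z^*\|\le r_0$. Then $S\subset C(z_i)$ by Lemma 2.2. Hence $z_{i+1}$ exists, and (3.1) is the usual inequality for projection onto a convex set. In particular, $\|z_{i+1}-z^*\|\le r_0$, and the induction continues.

Under Rule N, suppose that $S\subset W_i$, as is the case for $i=0$. Then
$$\|z_i-z^*\|^2+\|z_i-z_0\|^2\le r_0^2.\tag{3.2}$$
So $z_i\in D(r_0)$, the point $z_{i+1}$ exists, and $S\subset C(z_i)\cap W_i\subset W_{i+1}$. Since $z_{i+1}\in W_i$, we also have $\|z_{i+1}-z_0\|^2\ge\|z_i-z_0\|^2+\|d_i\|^2$.

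Under both rules, then, the iterates are bounded, lie in $D(r_0)$, and satisfy
$$\sum_i\|d_i\|^2\le r_0^2.\tag{3.3}$$
By Lemma 2.4, $F(z_{i+1})-w_i\to0$ and $\langle z_{i+1},w_i\rangle\to0$. Every accumulation point therefore belongs to $S$. Together with (3.1), this proves (a). Under Rule N, (3.2) gives
$$\|z_i-z^*\|^2\le2r_0(r_0-\|z_i-z_0\|)\le2r_0\operatorname{dist}(z_i,S),\tag{3.4}$$
which proves (b).

Let $b_i=16\chi\kappa\,e(z_i)$. By (3.3), some $i<I$ has $\delta_i^2\le r_0^2/I$. For this $i$, (2.13) gives $b_{i+1}\le64\chi^2\kappa^2\delta_i^2\le\frac12$. From then on $b_{j+1}\le b_j^2$, by Theorem 2.1(b). This proves (c).

If $K$ is polyhedral, Theorem 2.1(c) gives $\operatorname{dist}(z_{i+1},S)\le4c_1\kappa\,e(z_i)^2$ for $i\ge I$. Under Rule N, combine this with (3.4) and (c). Under Rule P, (3.1) implies $\|z_{i+1}-\hat z\|\le2\operatorname{dist}(z_{i+1},S)$, and hence
$$\|z_{i+1}-\hat z\|\le8c_1\kappa\|z_i-\hat z\|^2.\qquad\square$$

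By Lemma 2.1, both hypotheses on $F$ hold for every $z_0$ when $\kappa$ is admissible on $\mathbb R^N$.

A question raised in [1] is how to select the constant on which a stabilization scheme depends. Here it is enough to let the constant grow slowly. To keep the iterates bounded in the meantime, we borrow the expanding truncations of Chen and Zhu [19].

**Algorithm 3.2** (Newton Cuts Without Constants)

**Data:** $z_0\in K$.

**Step 0:** Set $i=0$ and $M=1$.

**Step 1:** Form the cut at $z_i$ with $\kappa_i=(i+1)^{1/6}$. Let $u$ be its point nearest to $z_i$, or let $u=z_i$ if it is empty.

**Step 2:** If $\|u-z_0\|\le M$, set $z_{i+1}=u$. Otherwise *reset*: set $z_{i+1}=z_0$ and double $M$.

**Step 3:** Increase $i$ by one and return to Step 1. □

**Lemma 3.1:** Suppose that the cuts are closed and convex. Suppose also that, for each bounded subset of $K$, the cuts at all its points contain $S$ once $\kappa$ is large enough. Then Algorithm 3.2 makes finitely many resets, (3.1) holds for all large $i$, and $\liminf\kappa_i^3\|d_i\|=0$.

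**Proof:** Fix $z^*\in S$, and let $B$ be the closed ball with center $z^*$ and radius $\|z_0-z^*\|$. If there were infinitely many resets, one would occur so late that $M\ge2\|z_0-z^*\|$ and all later cuts at points of $B\cap K$ contain $S$. By (3.1), the iterates would then remain in $B$, and no further reset could occur.

The resets are therefore finite in number, and the iterates are bounded. Hence the cuts eventually contain $S$, which gives (3.1) and $\sum\|d_i\|^2<\infty$. Since $\sum\kappa_i^{-6}=\infty$, the last assertion follows. □

**Theorem 3.2:** Suppose that Assumption 1 holds and that $F'$ is locally Lipschitz. Then the sequence constructed by Algorithm 3.2 converges to a point $\hat z\in S$, and $e(z_i)$ has R-order at least 2. If $K$ is polyhedral, so has $\|z_i-\hat z\|$.

**Proof:** On each $D(r)$ the derivative has a Lipschitz constant $L$. By (2.4), $\|R(z,d)\|\le\frac L2\|Pd\|^2$ there, so $L/2\mu$ is admissible. Thus Lemma 3.1 applies.

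Fix a set $D(r)$ containing the iterates, and consider only large $i$. Along a subsequence $\kappa_i\delta_i\to0$, so Lemma 2.4 produces an accumulation point in $S$. By (3.1), the whole sequence converges to it.

Let $b_i=16\chi\kappa_ie(z_i)$. Since $\kappa_{i+1}\le2\kappa_i$, (2.13) gives $b_{i+1}\le128\chi^2\kappa_i^2\delta_i^2\le\frac14$ far along the subsequence. From then on $b_{i+1}\le2b_i^2$, by Theorem 2.1(b). If $K$ is polyhedral, then also $\|z_{i+1}-\hat z\|\le2\operatorname{dist}(z_{i+1},S)\le c_1b_i^2$. □

Theorem 3.2 covers every solvable problem (2.1) with affine $g$ and $f(x)=h(Ex)+\langle c,x\rangle$, where $\nabla^2h$ is positive definite and locally Lipschitz.

We turn next to the cyclic column replacement used in [1]. Suppose that $F'$ is $L$-Lipschitz and that $H\succeq\mu P$ on $\mathbb R^N$. We take $L$, $\mu>0$, $V$ and the constant restriction of $F'$ to $V$ as known. Let $p_1,\dots,p_q$, with $q\ge1$, be an orthonormal basis of $V^\perp$.

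**Algorithm 3.3** (Secant Cuts)

**Data:** $z_0\in K$.

**Step 0:** Set $i=0$ and $s_0=1$. Let $B$ agree with $F'$ on $V$.

**Step 1:** For all $k$ if $i=0$, and otherwise for the one $k\equiv i\pmod q$, set
$$Bp_k=[F(z_i+s_ip_k)-F(z_i)]/s_i,\qquad j(k)=i.$$

**Step 2:** Set
$$\eta_i=L\sum_k\big(\|P(z_i-z_{j(k)})\|+s_{j(k)}\big),\qquad J_i=B+\eta_iP.$$
Form the cut at $z_i$ with $J_i$ in place of $F'(z_i)$ in (2.8), and with (2.10b) replaced by
$$4\mu\langle u,w\rangle+\|\xi\|^2\le\frac{L^2}{2\mu^2}\sigma^2+\frac{8\eta_i^2}{\mu}\sigma.\tag{3.5}$$

**Step 3:** Let $z_{i+1}$ be the point of the cut nearest to $z_i$. If $\delta_i=0$, stop. Otherwise set $s_{i+1}=\delta_i$, increase $i$ by one and return to Step 1. □

**Theorem 3.3:** Under Assumption 1 and the hypotheses just stated, Algorithm 3.3 is well defined and satisfies (3.1). It either stops at a solution or converges to a solution $\hat z$. In the latter case $e(z_i)$ has R-order at least $\tau_q$, the positive root of $t^{q+1}-t^q-1=0$. If $K$ is polyhedral, so has $\|z_i-\hat z\|$.

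**Proof:** By (2.4), $B-F'(z_i)=P(B-F'(z_i))P$, and a column by column estimate gives $\|B-F'(z_i)\|\le\eta_i$. Hence $\|J_i-F'(z_i)\|\le2\eta_i$. Moreover, the symmetric part of $J_i$ vanishes on $V$ and dominates $\mu P$.

Identity (2.9) holds with this symmetric part in place of $H(z)$. So (3.5) takes the form (2.11), with $\lambda=\mu$ on the left and $\sigma(4\mu+8\eta_i^2/\mu+L^2\sigma/2\mu^2)$ on the right. As in Lemma 2.2, the cut is closed and convex.

Let $u\in S$, $w=F(u)$ and $\delta=\|P(u-z_i)\|$. Then $\xi\in V^\perp$, $\|\xi\|\le\frac L2\delta^2+2\eta_i\delta$ and $\sigma\ge\mu\delta^2$. These imply (3.5). Thus the cut contains $S$, and (3.1) holds.

If $\delta_i=0$, then (2.9) gives $\sigma=\langle z_{i+1},w_i\rangle=0$. Hence $\xi=0$ and $w_i=F(z_{i+1})$, so $z_{i+1}\in S$.

Suppose now that the sequence is infinite, and let $c$ denote constants independent of $i$. We have $\delta_i\to0$ and, for $i\ge q$,
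$$\eta_i\le Lq(\delta_{i-q}+\dots+\delta_{i-1})\to0.\tag{3.6}$$
At $(z_{i+1},w_i)$, (3.5) and (2.9) give
$$\|\xi\|\le c(\sigma+\eta_i\sqrt\sigma),\qquad\sigma\le c\delta_i^2+\|\xi\|\delta_i.$$
Hence $\sigma\le c\delta_i^2$ for large $i$. Now use (3.5) and
$$F(z_{i+1})-w_i=R(z_i,d_i)-(J_i-F'(z_i))d_i-\xi.$$
They show that (2.12) holds with $a=c\delta_i(\delta_i+\eta_i)$. Accumulation points are therefore solutions, and (3.1) gives convergence.

By Lemma 2.3, $e(z_{i+1})\le c\delta_i(\delta_i+\eta_i)$. Since $\delta_i\le e(z_i)+e(z_{i+1})$, eventually $e(z_{i+1})\le e(z_i)$ and $\delta_i\le2e(z_i)$. By (3.6),
$$e(z_{i+1})\le c\,e(z_i)\,e(z_{i-q}).$$
If $K$ is polyhedral, $\|z_{i+1}-\hat z\|$ obeys a bound of the same form, by Lemma 2.3 and (3.1). Choose $\theta<1$ so that $c\,e(z_i)\le\theta^{\tau_q^i}$ for $q+1$ consecutive large indices. This inequality persists by induction, because $\tau_q^{i+1}=\tau_q^i+\tau_q^{i-q}$. □

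## 4. The Algorithm for Nonlinear Constraints

When nonlinear constraints in (2.1) are linearized, Assumption 1 generally fails, because the remainder contains products of changes in $x$ and in $y$. For this case we prove less, and we need nondegeneracy.

**Assumption 2:** The functions $f$ and $g^j$ are convex and three times continuously differentiable. There is a Kuhn-Tucker pair $\hat z=(\hat x,\hat y)$ at which strict complementarity holds, the active gradients are independent, and $\nabla_x^2\ell(\hat x,\hat y)$ is positive definite. □

Let $\Psi(z)=(\nabla_x\ell(x,y),\min\{y,-g(x)\})$, with the minimum taken componentwise, and let $\rho(z)=\|\Psi(z)\|$. Near $\hat z$, the map $\Psi$ is smooth and has a nonsingular Jacobian. The Kuhn-Tucker pairs of a convex program form a convex set, so $\hat z$ is the only zero of $\Psi$. On each bounded set, therefore,
$$c^{-1}\|z-\hat z\|\le\rho(z)\le c\|z-\hat z\|.\tag{4.1}$$
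In this section $c$ denotes constants which may depend on the bounded set, but not on $\kappa$.

For $z=(x,y)\in K$, let $C'(z)$ be the closed convex set of $u=(x+v,y')$ such that
$$y'\ge0,\qquad g(x)+g'(x)v\le0,\qquad\sigma=\langle y',g(x)\rangle-\langle\nabla f(x),v\rangle\ge0,$$
$$\|\nabla_x\ell(x,y')+\nabla_x^2\ell(x,y)v\|^2\le\kappa^2\rho(z)^2\sigma.\tag{4.2}$$
Put $s=-g(x)-g'(x)v$ and $w=(0,s)$. Then $\sigma$ agrees with (2.8), the left side of (4.2) is $\|\xi\|^2$, and (2.9) holds. For $\kappa=0$, projection onto $C'(z)$ is the unmodified method of [2,3] applied to (2.2).

**Theorem 4.1:** Suppose that Assumption 2 holds, and use $C'$ in place of $C$.

(a) With $\kappa=0$ and $z_0\in K$ sufficiently near $\hat z$, Rule P is well defined and converges Q-quadratically to $\hat z$.

(b) For any $z_0\in K$ and all sufficiently large $\kappa$, Rule P is well defined, satisfies (3.1), and converges Q-quadratically to $\hat z$.

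(c) For any $z_0\in K$, Algorithm 3.2 converges to $\hat z$ with R-order at least 2.

**Proof:** Write $\varepsilon=\|z-\hat z\|$ and $\rho=\rho(z)$. We first check that $\hat z\in C'(z)$ for large $\kappa$, uniformly for $z$ in a bounded set. Take $v=\hat x-x$ and $y'=\hat y$. Convexity gives $s\ge0$ and
$$\sigma\ge\ell(x,\hat y)-\ell(\hat x,\hat y)\ge c^{-1}\|v\|^2.$$
Since $\nabla_x\ell(\hat x,\hat y)=0$, Taylor's theorem and (4.1) give $\|\xi\|\le c\varepsilon\|v\|\le c\rho\sqrt\sigma$, as required.

Next, let $u\in C'(z)$, with $z$ and $u$ in a bounded set. By (2.9), $\sigma\le c\|d\|^2+\kappa\rho\sqrt\sigma\|d\|$, so $\sqrt\sigma\le(c+\kappa\rho)\|d\|$. Hence
$$\|\xi\|\le\kappa\rho(c+\kappa\rho)\|d\|,\qquad\langle y',s\rangle\le c\|d\|^2+\|\xi\|\|d\|.$$
Also $\|F(u)-w\|\le c\|d\|^2+\|\xi\|$, and so (4.1) gives
$$\|u-\hat z\|\le c\big(\|d\|^2+\|\xi\|+\|\min\{y',s\}\|\big).$$
The last term is at most $\langle y',s\rangle^{1/2}$. For $\kappa\ge1$ it follows that
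$$\|u-\hat z\|\le c\kappa^2\|d\|.\tag{4.3}$$

Suppose further that $\|d\|\le c\varepsilon$ and that $(1+\kappa)\varepsilon$ is small. Then $(u,w)$ is near $(\hat z,F(\hat z))$. By strict complementarity, the larger member of each pair $(y'^j,s^j)$ is bounded away from zero, so $\|\min\{y',s\}\|\le c\langle y',s\rangle$. In this case
$$\|u-\hat z\|\le c(1+\kappa)\varepsilon^2.\tag{4.4}$$

For (a), consider the ordinary Newton step for $\Psi=0$ from a point $z\in K$ near $\hat z$. It has length $O(\varepsilon)$ and satisfies $\xi=0$, $y'\ge0$, $s\ge0$ and $\langle y',s\rangle=0$. By (2.9), its $\sigma$ equals $\langle\nabla_x^2\ell(x,y)v,v\rangle\ge0$. The step thus lands in $C'(z)$, so the projection exists and has $\|d\|\le c\varepsilon$. Now (4.4) applies.

For (b), take $\kappa\ge1$ so large that $\hat z\in C'(z)$ whenever $z\in K$ and $\|z-\hat z\|\le\|z_0-\hat z\|$. Then (3.1) holds, so $d_i\to0$ and $\|d_i\|\le\|z_i-\hat z\|$. Convergence follows from (4.3), and the rate from (4.4).

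For (c), Lemma 3.1 applies. With (4.3), it shows that $b_i=\kappa_i\|z_i-\hat z\|$ has $\liminf b_i=0$. Once $i$ is large and $b_i$ is small, (4.4) gives $b_{i+1}\le cb_i^2$. □

## Conclusion

For the monotone systems treated here, the failure of Robinson's condition does not stand in the way of Newton's method for inequalities. The slack in the linearized complementarity relation bounds the linearization error at every solution, and this makes each linearization an outer approximation of the solution set. Global convergence, the quadratic rate and the selection of a prescribed solution all come from this enclosure.

The results have definite limits. Each subproblem contains a second order cone constraint, and so costs more than a quadratic program. We do not claim that the iteration bound in Theorem 3.1(c) is the best possible. For linearized nonlinear constraints we have assumed nondegeneracy and have given no explicit admissible constant. Nonconvex problems, which [1] allows, are not covered.

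## References

[1] E. Polak and D.Q. Mayne, "A robust secant method for optimization problems with inequality constraints," Memorandum UCB/ERL M79/2, University of California, Berkeley, 1978.

[2] B.N. Pshenichnyi, "Newton's method for the solution of systems of equalities and inequalities," Math. Notes, vol. 8 (1970), pp. 827-830.

[3] S.M. Robinson, "Extension of Newton's method to nonlinear functions with values in a cone," Numer. Math., vol. 19 (1972), pp. 341-347.

[4] R.B. Wilson, "A simplicial algorithm for concave programming," Ph.D. dissertation, Harvard University, 1963.

[5] R. Fletcher, S. Leyffer, D. Ralph and S. Scholtes, "Local convergence of SQP methods for mathematical programs with equilibrium constraints," SIAM J. Optim., vol. 17 (2006), pp. 259-286.

[6] F. Facchinei, A. Fischer and M. Herrich, "An LP-Newton method: nonsmooth equations, KKT systems, and nonisolated solutions," Math. Program., vol. 146 (2014), pp. 1-36.

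[7] M.-C. Yue, Z. Zhou and A.M.-C. So, "A family of inexact SQA methods for non-smooth convex minimization with provable convergence guarantees based on the Luo-Tseng error bound property," Math. Program., vol. 174 (2019), pp. 327-358.

[8] C.-p. Lee and S.J. Wright, "Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions," arXiv:2602.10470, 2026.

[9] M.V. Solodov and B.F. Svaiter, "A truly globally convergent Newton-type method for the monotone nonlinear complementarity problem," SIAM J. Optim., vol. 10 (2000), pp. 605-625.

[10] N. Doikov, "Minimizing quasi-self-concordant functions by gradient regularization of Newton method," arXiv:2308.14742, 2023.

[11] F. Bach, "Self-concordant analysis for logistic regression," Electron. J. Statist., vol. 4 (2010), pp. 384-414.

[12] H.-J. Lüthi and B. Büeler, "The analytic center quadratic cut method for strongly monotone variational inequality problems," SIAM J. Optim., vol. 10 (2000), pp. 415-426.

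[13] A. Beck and S. Sabach, "A first order method for finding minimal norm-like solutions of convex optimization problems," Math. Program., vol. 147 (2014), pp. 25-46.

[14] J. Zhu, "A path following algorithm for a class of convex programming problems," Z. Oper. Res., vol. 36 (1992), pp. 359-377.

[15] O.L. Mangasarian and T.-H. Shiau, "Error bounds for monotone linear complementarity problems," Math. Program., vol. 36 (1986), pp. 81-89.

[16] Z.-Q. Luo and P. Tseng, "On the linear convergence of descent methods for convex essentially smooth minimization," SIAM J. Control Optim., vol. 30 (1992), pp. 408-425.

[17] A.J. Hoffman, "On approximate solutions of systems of linear inequalities," J. Res. Nat. Bur. Standards, vol. 49 (1952), pp. 263-265.

[18] H.H. Bauschke and P.L. Combettes, "A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces," Math. Oper. Res., vol. 26 (2001), pp. 248-264.

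[19] H.-F. Chen and Y.-M. Zhu, "Stochastic approximation procedures with randomly varying truncations," Sci. Sinica Ser. A, vol. 29 (1986), pp. 914-926.
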